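\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uG}{\underline{G}}

\title{A Short Convergence Proof for Adaptive and Accelerated\\ Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{A2Grad} method of Deng, Cheng and Lan combines Nesterov's momentum with adaptive scaling, and all of its guarantees come from one pathwise inequality. The original proof, like the shorter route offered by recent work on acceleration, passes through a separate estimate for the proximal step. We show that this stage can be removed. The noise and the Bregman divergences in the desired one-step bound are affine in the comparison point, so they can be added to the objective without changing its curvature. The theorem then follows from a single tangent plane of the resulting function. The proof uses no auxiliary lemma and keeps the original constants, with arbitrary convex constraints and arbitrary adaptive proximal functions. We also give a brief derivation of the resulting rates of convergence.
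\end{abstract}

\section{Introduction}
This paper concerns the stochastic program
\begin{equation}
\min_{x\in\X}\ f(x):=\E[F(x,\xi)],
\end{equation}
where $\X\subseteq\R^d$ is closed and convex, $f$ is convex with an $L$-Lipschitz gradient, and $f$ is accessed through sampled gradients $\nabla F(x,\xi)$.

Stochastic gradient descent (\textsc{Sgd}) goes back to Robbins and Monro~\cite{RM}. By bringing Nesterov's momentum~\cite{Nes} into it, Lan~\cite{Lan12} obtained the optimal rate $\mathcal{O}(L/K^2+\sigma/\sqrt K)$ after $K$ steps with noise variance $\sigma^2$. Separately, Duchi, Hazan and Singer~\cite{DHS} showed how to learn a stepsize for each coordinate from the data. Deng, Cheng and Lan~\cite{DCL} joined the two ideas in \textsc{A2Grad}. Their main theorem bounds the error by a deterministic part, controlled by momentum, and a stochastic part, controlled by the adaptive scaling.

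Another line of work looks for simpler explanations of acceleration. It includes Tseng's unified analysis~\cite{Tseng}, reductions to online learning~\cite{Cut,JRGS}, the proximal point view~\cite{AS} and perturbed Fenchel duality~\cite{GP}. The shortest argument we know, and the one closest to ours, is due to Kovalev and Borodich~\cite[Section 4.2]{KB}; it is also presented in the recent survey~\cite[Section 4.5]{survey}. They view an accelerated step as an ordinary gradient step on a contracted copy of the objective. Such contractions appear earlier in the work of Doikov and Nesterov~\cite{DN}, and Kovalev~\cite{Kov} applies them to adaptive \textsc{Sgd}.

Our aim is a simpler proof of the main theorem of~\cite{DCL}. The contributions are the following.
\begin{enumerate}
\item We prove the theorem in full by linearizing one function at one point. The contraction is borrowed from~\cite{DN,KB}. The new step is to put the noise and both Bregman divergences inside the function before linearizing it. This removes the three-point lemma, the one-step lemma for \textsc{Sgd}, and the passage back and forth between exact and sampled gradients.
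\item We deduce the rates for diagonal scaling, and observe that one growth condition covers the uniform, nonuniform and exponential moving averages of~\cite{DCL}.
\end{enumerate}

Section~\ref{sec:old} reviews the existing arguments. Section~\ref{sec:main} states the theorem and explains the new one. Section~\ref{sec:diag} treats diagonal scaling, and Section~\ref{sec:end} concludes. Complete proofs are in the Appendix.

\paragraph{Notation.} Squares, roots, quotients, maxima and inequalities of vectors are taken coordinatewise, with $0/0=0$. Coordinate $i$ of $h_k$ is $h_{k,i}$. Given a norm $\|\cdot\|$, we call a differentiable function $H$ \emph{convex and $M$-smooth} if
\begin{equation}\label{eq:smooth}
0\le H(u)-H(y)-\langle\nabla H(y),u-y\rangle\le\tfrac M2\|u-y\|^2\qquad(u,y\in\X).
\end{equation}
A convex function with an $M$-Lipschitz gradient has this property. Adding an affine function to $H$ does not change the middle expression.

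\section{Existing analyses of accelerated SGD}\label{sec:old}
The proof in~\cite{DCL} follows the pattern of~\cite{Tseng,Lan12}. Convexity and smoothness are statements about the exact gradient, while the proximal step is defined by the sampled one. The two are connected in three stages.
\begin{itemize}
\item[(a)] A three-point lemma in the style of Chen and Teboulle~\cite{CT} turns the optimality of the proximal step into an inequality among divergences. For \textsc{A2Grad} it involves six of them, and it is stated in~\cite{DCL} without proof.
\item[(b)] The exact gradient is exchanged for the sampled one so that the lemma applies, and is then exchanged back so that convexity applies.
\item[(c)] The estimates are merged, and the two error terms created in (b) are regrouped around the current iterate.
\end{itemize}
Young's inequality and a telescoping sum finish the argument.

The contraction of~\cite{KB} disposes of momentum very quickly, but it takes the one-step recursion of gradient descent as known (equation (23) there, Lemma 4.8 in~\cite{survey}). That recursion is for exact gradients and a Euclidean distance. To reach the theorem of~\cite{DCL} one needs a version with noise, constraints and two divergences, whose usual proof again consists of (a)--(c). Absorbing the objective into the proximal function, as in~\cite{ZLS}, leads instead to the Bregman proximal point method, whose analysis rests on (a). This leaves a question: \emph{does the proximal step need an estimate of its own?}

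\section{Adaptive ASGD through one tangent plane}\label{sec:main}
We show that it does not. A \emph{proximal function} $\phi$ is a differentiable function on $\X$ whose Bregman divergence satisfies
\[
D_\phi(y,u):=\phi(u)-\phi(y)-\langle\nabla\phi(y),u-y\rangle\ge\tfrac12\|u-y\|_\phi^2
\]
for a semi-norm $\|\cdot\|_\phi$. The dual is $\|\delta\|_{\phi*}=\sup\{\langle\delta,s\rangle:\|s\|_\phi\le1\}\in[0,\infty]$, and Young's inequality reads
\begin{equation}\label{eq:young}
\langle\delta,s\rangle+\frac\beta2\|s\|_\phi^2\ge-\frac{\|\delta\|_{\phi*}^2}{2\beta}\qquad(\beta>0).
\end{equation}
We write $D=D_\psi$ for a fixed proximal function $\psi$ with $\|\cdot\|_\psi=\|\cdot\|$. The choice made in~\cite{DCL} is $\psi=\frac12\|\cdot\|_2^2$. Algorithm~\ref{alg} recalls their method.

\begin{algorithm}[h]
\KwIn{$x_0,\bar x_0\in\X$; $\gamma_k,\beta_k>0$; $\alpha_0\in[0,1]$ and $\alpha_k\in[0,1)$ for $k\ge1$}
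\For{$k=0,1,\dots,K$}{
Set $\ux_k=(1-\alpha_k)\bar x_k+\alpha_kx_k$\;
Draw $\xi_k$, set $\uG_k=\nabla F(\ux_k,\xi_k)$, choose a proximal function $\phi_k$, and let
\begin{equation}\label{eq:prox}
x_{k+1}=\argmin_{u\in\X}\bigl\{\langle\uG_k,u\rangle+\gamma_kD(x_k,u)+\beta_kD_{\phi_k}(x_k,u)\bigr\}
\end{equation}
Set $\bar x_{k+1}=(1-\alpha_k)\bar x_k+\alpha_kx_{k+1}$\;
}
\KwOut{$\bar x_{K+1}$}
\caption{\textsc{A2Grad}~\cite{DCL}}\label{alg}
\end{algorithm}

\begin{thm}[{\cite[Theorem 1]{DCL}}]\label{thm:main}
Let $f$ be convex and $L$-smooth. Put $\lambda_0=1$ and $\lambda_k=\prod_{i=1}^k(1-\alpha_i)^{-1}$, and suppose that
\begin{equation}\label{eq:cond}
L\alpha_k\le\gamma_k,\qquad\lambda_{k+1}\alpha_{k+1}\gamma_{k+1}\le\lambda_k\alpha_k\gamma_k .
\end{equation}
Then every run of Algorithm~\ref{alg} satisfies, for all $x\in\X$,
\begin{multline}\label{eq:main}
\lambda_K[f(\bar x_{K+1})-f(x)]\le(1-\alpha_0)[f(\bar x_0)-f(x)]+\alpha_0\gamma_0D(x_0,x)\\
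+\sum_{k=0}^K\lambda_k\alpha_k\Bigl[\frac{\|\delta_k\|_{\phi_k*}^2}{2\beta_k}+\langle\delta_k,x-x_k\rangle+R_k\Bigr],
\end{multline}
where $\delta_k=\uG_k-\nabla f(\ux_k)$ and $R_k=\beta_kD_{\phi_k}(x_k,x)-\beta_kD_{\phi_k}(x_{k+1},x)$.
\end{thm}

Three comments are in order. First, the idea of the proof is to regard the bound for step $k$ as a function of the comparison point. With $w=\gamma_k\psi+\beta_k\phi_k$, this suggests
\[
H(u)=f\bigl((1-\alpha_k)\bar x_k+\alpha_ku\bigr)+\alpha_k\bigl[\langle\delta_k,u-x_k\rangle+D_w(x_k,u)-D_w(x_{k+1},u)\bigr].
\]
The bracket is affine, and the optimality condition of~\eqref{eq:prox} says that \emph{$x_{k+1}$ minimizes over $\X$ the tangent plane of $H$ at $x_k$}. So $x_{k+1}$ minimizes $H$ itself up to the quadratic error in~\eqref{eq:smooth}. One differentiation thus takes the place of stages (a)--(c). If $\X=\R^d$, the tangent plane is horizontal and $x_k$ is an exact minimizer of $H$.

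Second, the elementary facts that remain, namely \eqref{eq:smooth}, \eqref{eq:young}, first-order optimality and telescoping, are also used by the earlier proofs. The saving lies in the work needed to combine them. It is classical that $D_w(y,\cdot)-D_w(z,\cdot)$ is affine; this fact underlies the identity of~\cite{CT}, and we need only its slope. Comparing a smooth function with a minimized tangent plane is the standard argument for the Frank--Wolfe method~\cite{FW}, as in~\cite[(3.9)]{Lan13}, and other links between that method and mirror descent are given in~\cite{Bach,GP}. What we have not seen elsewhere is the function $H$, to which that argument applies directly.

Finally, the statement printed in~\cite{DCL} has $\nabla f(x_k)$ in the definition of $\delta_k$, while its proof uses $\nabla f(\ux_k)$, as we do. The printed form is a misprint and can fail.\footnote{Take $\X=\R$, $f=\psi=\phi_0=u^2/2$ and $F(u,\xi)=u^2/2+\xi u$, with $\xi=\pm3/2$ equally likely. Let $K=0$, $\alpha_0=\beta_0=\gamma_0=1/4$, $x=x_0=1$ and $\bar x_0=-1$. If $\xi_0=3/2$, then $\uG_0=1=f'(x_0)$ and $x_1=\bar x_1=-1$. The printed form would give $0\le-1/8$.}

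\section{Diagonal scaling and moving averages}\label{sec:diag}
Theorem~\ref{thm:main} does not depend on this section, which records how the rates of~\cite{DCL} follow from it. Let $\psi=\frac12\|\cdot\|_2^2$ and $\phi_k(u)=\frac12\langle h_k,u^2\rangle$, where the vector $h_k\ge0$ is determined by $\xi_0,\dots,\xi_k$. Then $\|\delta\|_{\phi_k*}^2=\|\delta^2/h_k\|_1$, and step~\eqref{eq:prox} projects $x_k-\uG_k/(\gamma_k+\beta_kh_k)$ onto $\X$ in the Euclidean norm with weights $\gamma_k+\beta_kh_k$. We assume that $\delta_k$ is integrable, with mean zero given $\xi_0,\dots,\xi_{k-1}$.

\begin{thm}[{cf.\ \cite[Theorem 2]{DCL}}]\label{thm:diag}
Let $x^*$ minimize $f$ on $\X$, with $\|x_k-x^*\|_\infty^2\le B$ for all $k$. Take $\alpha_k=\frac2{k+2}$ and $\gamma_k=\frac{2L}{k+1}$, and suppose that $(k+1)\beta_kh_k$ is nondecreasing in $k$. Then
\[
\E[f(\bar x_{K+1})-f(x^*)]\le\frac{2L\|x^*-x_0\|_2^2}{(K+1)(K+2)}+\frac{B\beta_K\,\E\|h_K\|_1}{K+2}+\sum_{k=0}^K\frac{(k+1)\,\E\|\delta_k^2/h_k\|_1}{\beta_k(K+1)(K+2)}.
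\]
\end{thm}

The middle term is half of the one in~\cite{DCL}, only because we keep the factor $\frac12$ in $\phi_k$. The last two terms merge when the scaling grows fast enough.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:diag}, let $\beta_k=\beta$, and replace the monotonicity assumption by
\begin{equation}\label{eq:growth}
(k+1)^2h_k^2-k^2h_{k-1}^2\ge c\,(k+1)^2\delta_k^2\qquad(k\ge0),
\end{equation}
where $c>0$ and $h_{-1}=0$. Then
\[
\E[f(\bar x_{K+1})-f(x^*)]\le\frac{2L\|x^*-x_0\|_2^2}{(K+1)(K+2)}+\Bigl(\beta B+\frac2{c\beta}\Bigr)\frac{\E\|h_K\|_1}{K+2}.
\]
\end{cor}

The two schemes below are those of~\cite{DCL}. As in the theory there, they are built from the true errors $\delta_k$.

\subsection*{Uniform and nonuniform averages}
Let $h_k^2=(k+1)^{-q}\sum_{\tau=0}^k(\tau+1)^q\delta_\tau^2$ with $q\in[0,2]$. Since $(k+1)^{2-q}$ is nondecreasing, \eqref{eq:growth} holds with $c=1$. Also $h_K^2\le\sum_{k\le K}\delta_k^2$, so Corollary~\ref{cor} implies the bound of~\cite{DCL} for this family. If $\E\delta_{k,i}^2\le\sigma_i^2$, Jensen's inequality gives $\E\|h_K\|_1\le\sqrt{K+1}\sum_i\sigma_i$, and the rate is $\mathcal{O}(L/K^2+\sum_i\sigma_i/\sqrt K)$.

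\subsection*{Exponential averages}
For $\rho\in(0,1)$ let $\tilde v_0=\delta_0^2$ and $\tilde v_k=\rho\tilde v_{k-1}+(1-\rho)\delta_k^2$. Put $v_k=\max_{\tau\le k}\tilde v_\tau$ and $h_k^2=(k+1)v_k$. The left side of~\eqref{eq:growth} is at least $((k+1)^3-k^3)v_k\ge(k+1)^2v_k$, so the condition holds with $c=1-\rho$. Moreover $h_{K,i}\le\sqrt{K+1}\max_{k\le K}|\delta_{k,i}|$. The stochastic term is therefore $\mathcal{O}(1/\sqrt K)$ for bounded sampled gradients. If instead $\E e^{t\delta_{k,i}}\le e^{t^2\bar\sigma^2/2}$ for all real $t$, the standard bound $\E\max_{k\le K}|\delta_{k,i}|\le\bar\sigma\sqrt{2\log(2K+2)}$ gives $\mathcal{O}(\sqrt{\log K/K})$. These are the orders in $K$ found in~\cite{DCL}, with different constants.

\section{Conclusion}\label{sec:end}
A step of \textsc{A2Grad} minimizes a tangent plane of the contracted objective plus an affine function. That affine function carries the noise and both proximal terms, and has no effect on convexity or smoothness. The main theorem of Deng, Cheng and Lan follows from this observation without a separate analysis of the proximal step.

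\section*{Appendix}
\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$, put $w=\gamma_k\psi+\beta_k\phi_k$ and $s=x_{k+1}-x_k$, and define on $\X$
\[
H(u)=f\bigl((1-\alpha_k)\bar x_k+\alpha_ku\bigr)+\alpha_k\bigl[\langle\delta_k,u-x_k\rangle+D_w(x_k,u)-D_w(x_{k+1},u)\bigr].
\]
The bracket is affine in $u$, because $w(u)$ cancels. Hence $H$ is convex and $L\alpha_k^2$-smooth, and
\[
p:=\nabla H(x_k)=\alpha_k\bigl[\uG_k+\nabla w(x_{k+1})-\nabla w(x_k)\bigr].
\]
This is $\alpha_k$ times the gradient of the objective in~\eqref{eq:prox} at its minimizer, so $\langle p,x-x_{k+1}\rangle\ge0$. Therefore
\begin{equation}\label{eq:chain}
H(x_{k+1})-\tfrac12L\alpha_k^2\|s\|^2\ \le\ H(x_k)+\langle p,s\rangle\ \le\ H(x_k)+\langle p,x-x_k\rangle\ \le\ H(x).
\end{equation}
Since $\gamma_k\ge L\alpha_k$, we have $D_w(x_k,x_{k+1})\ge\frac12L\alpha_k\|s\|^2+\frac12\beta_k\|s\|_{\phi_k}^2$. By~\eqref{eq:young}, the left end of~\eqref{eq:chain} is thus at least $f(\bar x_{k+1})-\alpha_k\|\delta_k\|_{\phi_k*}^2/(2\beta_k)$. At the right end, the first term of $H(x)$ is at most $(1-\alpha_k)f(\bar x_k)+\alpha_kf(x)$. With $S_k$ denoting the bracket in the sum in~\eqref{eq:main}, this gives
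\[
f(\bar x_{k+1})-f(x)\le(1-\alpha_k)[f(\bar x_k)-f(x)]+\alpha_k\gamma_k[D(x_k,x)-D(x_{k+1},x)]+\alpha_kS_k .
\]
Multiply by $\lambda_k$ and sum over $0\le k\le K$. The function values telescope, as $\lambda_k(1-\alpha_k)=\lambda_{k-1}$ for $k\ge1$. By~\eqref{eq:cond}, each $D(x_k,x)$ with $k\ge1$ has a nonpositive coefficient and can be dropped. What remains is~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Here $\alpha_0=1$, $\lambda_k=(k+1)(k+2)/2$, $\lambda_k\alpha_k=k+1$ and $\lambda_k\alpha_k\gamma_k=2L$, so~\eqref{eq:cond} holds. Take $x=x^*$, and let $b_k=(k+1)\beta_kh_k$ and $b_{-1}=0$. Summation by parts, as in~\cite{DHS,DCL}, gives
\[
\sum_{k=0}^K\lambda_k\alpha_kR_k\le\frac12\sum_{k=0}^K\bigl\langle b_k-b_{k-1},(x_k-x^*)^2\bigr\rangle\le\frac B2\|b_K\|_1 .
\]
Since $x_k$ is bounded and determined by $\xi_0,\dots,\xi_{k-1}$, we have $\E\langle\delta_k,x^*-x_k\rangle=0$. Now take expectations in~\eqref{eq:main} and divide by $\lambda_K$.
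\end{proof}

\subsection*{Proof of the corollary}

\begin{proof}[Proof of Corollary~\ref{cor}]
We apply the usual \textsc{AdaGrad} summation~\cite{DHS} to $m_k=(k+1)h_k$, with $m_{-1}=0$. By~\eqref{eq:growth} this sequence is nondecreasing, so Theorem~\ref{thm:diag} applies, and
\[
\frac{c\,(k+1)\delta_k^2}{h_k}\le\frac{m_k^2-m_{k-1}^2}{m_k}\le2(m_k-m_{k-1}).
\]
In a coordinate where $h_k$ vanishes, all three expressions are zero. Summing over $k$ and over the coordinates bounds the last term in Theorem~\ref{thm:diag} by $2\,\E\|h_K\|_1/(c\beta(K+2))$.
\end{proof}

\end{document}
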